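# Bohemian Companions for Polynomials with Bounded Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a unit upper Hessenberg matrix of bounded height are bounded independently of the dimension. We prove the converse over the integers. Every monic integer polynomial of degree $n$ with roots in $|z|\le R$, where $R\ge1$, is the characteristic polynomial of an $n\times n$ unit upper Hessenberg integer matrix of height $O_\varepsilon(R^{2+\varepsilon})$, uniformly in $n$. Once $n$ is large in terms of $R$, height $O(R^2)$ suffices, and this order is optimal for such matrices. We also determine the eigenvalues, over all dimensions, of the unit upper Hessenberg family with any finite integer population containing $\{-1,0,1\}$: they are the algebraic integers whose conjugates all lie in a certain open set. For the population $\{-1,0,1\}$, a totally real algebraic integer is an eigenvalue exactly when its conjugates lie in $(-4,4)$.

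## 1. Introduction

In a *Bohemian* family of matrices, the entries are restricted to a finite *population*. The *height* of a matrix is the largest modulus of an entry. Corless, Labahn, Piponi and Rafiee Sevyeri [7] showed that structure can confine the eigenvalues of such a family to a fixed region in every dimension. In particular, a zero diagonal unit upper Hessenberg matrix of height $h$ has its eigenvalues in $|z|\le1+2\sqrt h$. We ask whether confinement is the only restriction on the spectra of Hessenberg Bohemians.

This is a form of the *minimal height companion* problem: given a monic integer polynomial, find an integer matrix of small height with that characteristic polynomial. Abrams, Landau, Pommersheim and Srivastava list it as Question 5 of [1]. Companions of height one are known for the Mandelbrot polynomials, by a construction of Lawrence, and for other recursively defined families, by work of Chan and Corless [3, 4]. The Hessenberg matrices of [1], used further in [12], realize many polynomials whose coefficients satisfy strong divisibility conditions.

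For an arbitrary polynomial of degree $n$ with roots in $|z|\le R$, the Frobenius companion has height at most $(1+R)^n$. Applying Seysen's reduction of unipotent matrices [14] to a real tridiagonal companion improves this to $n^{O(\log n)}R^2$. We know of no earlier bound that is independent of $n$.

Our main result gives such a bound. Height $O_\varepsilon(R^{2+\varepsilon})$ suffices in every degree, and $O(R^2)$ suffices when $n\ge n_0(R)$. The coefficients of the polynomial may be exponentially large in $n$ and need have no pattern, yet they fit into a matrix of the same dimension with bounded entries.

If the dimension may exceed the degree, we can give an exact answer for eigenvalues, even at height one. For integer populations containing $\{-1,0,1\}$, an algebraic integer is an eigenvalue as soon as each of its conjugates, separately, makes some characteristic polynomial of the family smaller than $1$ in modulus. This is in the tradition of Lind's theorem on Perron numbers [11] and Salez's theorem on eigenvalues of trees [13], which concern other families.

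## 2. Organization of the paper

Section 3 poses the two questions and collects some facts about Hessenberg determinants. Section 4 constructs the companions (Theorem 1). Section 5 characterizes the eigenvalues (Theorem 2) and works out the totally real case. These two sections are independent of each other. Section 6 lists what remains open.

## 3. Some questions of interest

A *unit Hessenberg matrix* will be an integer matrix with ones on the subdiagonal and zeros below it. Other signs on the subdiagonal can be removed by a diagonal similarity that preserves the height. Write
$$\chi_H(z)=\det(zI-H),\qquad \chi_H^*(x)=\det(I-xH).$$
We call $H$ a *companion* of $\chi_H$. We consider two inverse problems. How small can a unit Hessenberg companion of a given polynomial be? Which numbers are eigenvalues for a given population?

Give the position $(i,j)$, $i\le j$, the *order* $j-i+1$, and associate with it the interval $[i,j]$. Expanding the determinant by cycles gives
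$$\chi_H^*(x)=\sum\ \prod_{[i,j]}\bigl(-h_{ij}x^{j-i+1}\bigr),\tag{1}$$
where the sum is over all sets of pairwise disjoint subintervals of $[1,n]$.

Let $H[i,j]$ be the principal submatrix on $[i,j]$; the empty matrix has $\chi=1$. Suppose we add numbers $y_{ij}$ at positions whose intervals pairwise intersect. By (1), $\chi_H$ changes by exactly
$$-\sum y_{ij}\,\chi_{H[1,i-1]}\,\chi_{H[j+1,n]}.\tag{2}$$
For the top right corner this is the device used in [3, 4]. The leading minors $f_k=\chi_{H[1,k]}$ satisfy
$$f_k=zf_{k-1}-\sum_{i\le k}h_{ik}f_{i-1},\qquad f_0=1.\tag{3}$$

The *join* $A\vee B$ is the block diagonal matrix with blocks $A$ and $B$, with the missing subdiagonal $1$ inserted. Its characteristic polynomial is $\chi_A\chi_B$.

The next lemma is Theorem 3 of [7], with the diagonal restored.

**Lemma 1.** *If the entries above the diagonal of a unit Hessenberg matrix have modulus at most $h\ge1$, then every eigenvalue is at distance less than $1+2\sqrt h$ from some diagonal entry.*

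*Proof.* Conjugate by $\operatorname{diag}(\tau^i)$, where $\tau=1+\sqrt h$. The Gerschgorin radii are less than $\tau+h/(\tau-1)=1+2\sqrt h$. ∎

## 4. The Height of a Companion Matrix

Say that a unit Hessenberg matrix has *size at most $B$* if its diagonal entries have modulus at most $B$ and its other entries have modulus at most $B^2$. By Lemma 1, its eigenvalues then satisfy $|\lambda|<1+3B$.

**Theorem 1.** *Let $R\ge1$, and let $p$ be a monic integer polynomial of degree $n\ge1$ with all roots in $|z|\le R$.*

*(a) For every $\varepsilon>0$, $p$ has a unit Hessenberg companion of size at most $C_\varepsilon R^{1+\varepsilon}$, where $C_\varepsilon$ depends only on $\varepsilon$.*

*(b) If $n\ge n_0(R)$, then $p$ has a unit Hessenberg companion of size at most $CR$, where $C$ is an absolute constant.*

**Remark 1.** The resulting height $O(R^2)$ cannot be improved in any degree $n\ge2$. For an integer $R$, Lemma 1 shows that every unit Hessenberg companion of $z^{n-2}(z^2+R^2)$ has height greater than $(R-1)^2/4$.

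The proof has three ingredients. A large superdiagonal lets us correct a very small error in the characteristic polynomial using bounded entries, much as one carries digits. A folding operation raises $\chi^*$ to a power while keeping the superdiagonal large. We therefore start from a high root of the target polynomial, and alternately correct and fold. A short extra block removes the congruence obstructions to taking that root.

Until the end of Section 4.3, fix an integer $r\ge6$ and put
$$K=r^2,\qquad \kappa=8K,\qquad \theta=\kappa^{-48}.$$
Let $b\ge2K^2\kappa^2$ be an integer. On power series we use the submultiplicative norm
$$\Bigl\|\sum a_kx^k\Bigr\|=\sum|a_k|\,b^{-k}.$$
For a matrix $M$, let $\hat M$ have entries $\hat m_{ij}=m_{ij}b^{-(j-i+1)}$. It is diagonally similar to $M/b$ and has the same subdiagonal as $M$.

Call a unit Hessenberg matrix $H$ *tame* if
$$|h_{ii}|\le Kb,\qquad |h_{i,i+1}|\le Kb^2,\qquad |h_{ij}|\le K^2b^2\quad(j\ge i+2).$$
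Summing geometric series, a tame matrix satisfies, for all $i$ and $j$,
$$\sum_k|\hat h_{ki}|\le2K+2,\qquad \sum_{l\ne j+1}\kappa^{l-j}|\hat h_{jl}|\le K+2.\tag{4}$$

### 4.1 Carrying

**Lemma 2.** *Let $H$ be tame of dimension $n$, let $0\le\nu<n$, and suppose that $|h_{j,j+1}|\ge b^2/2$ for $\nu<j<n$. Let $G\in\mathbb Z[x]$ have degree at most $n$ and constant term $1$. Suppose that*
$$\eta:=\kappa^{2n}\|G-\chi_H^*\|\le b^{-\nu}.$$
*Then there is an upper triangular integer matrix $Y$ with*
$$\chi^*_{H+Y}=G,\qquad \sum|\hat y_{ij}|\le\eta,\qquad |y_{ij}|\le2Kb^2 .$$

*Proof.* Consider all upper triangular integer matrices $Y$ with $\chi^*_{H+Y}=G$, and put
$$\Phi(Y)=\sum_{i\le j}\kappa^j|\hat y_{ij}|.$$

We first find one with $\Phi(Y)\le\eta$. The leading minors $f_0,\dots,f_{n-1}$ of $H$ form a basis of the integer polynomials of degree less than $n$. By (2), there is therefore a solution $Y$ supported in the last column. If $\hat f_k$ are the leading minors of $\hat H$, then
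$$\sum_i\hat y_{in}\hat f_{i-1}(z)=z^n(\chi_H^*-G)\bigl(1/(bz)\bigr).$$
The moduli of the coefficients on the right sum to $\|G-\chi_H^*\|$. By (3), for $k<n$ the coordinate vector of $z^k$ in the basis $\hat f_0,\dots,\hat f_{n-1}$ is the first column of $\hat H^k$. By (4), its $1$-norm is at most $\kappa^n$. Hence $\Phi(Y)\le\eta$.

Now choose a solution $Y$ that minimizes $\Phi$; only finitely many integer matrices have $\Phi\le\eta$. Then $\sum|\hat y_{ij}|\le\Phi(Y)\le\eta\le1$. An entry of order at most $\nu+2$ has modulus at most $\eta b^{\nu+2}\le b^2$.

Every entry of larger order is in a position $(i,j+1)$ with $i<j$ and $\nu<j<n$. Suppose such an entry has $|y_{i,j+1}|>2Kb^2$, and put $M=H+Y$. Since $|m_{j,j+1}|\le(K+1)b^2$, there is a sign $t=\pm1$ with
$$|y_{i,j+1}-t\,m_{j,j+1}|=|y_{i,j+1}|-|m_{j,j+1}|.$$
With $E_{ij}$ the matrix unit, form the similar matrix
$$M'=(I-tE_{ij})M(I+tE_{ij})=M-tE_{ij}M+tME_{ij}-m_{ji}E_{ij}.$$
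Because $i<j$, it is again unit Hessenberg, so $Y'=M'-H$ is another solution.

In the position $(i,j+1)$ only the term $-tE_{ij}M$ changes anything. Using the triangle inequality in all other positions, we get
$$\frac{\Phi(Y')-\Phi(Y)}{\kappa^jb^{\,i-j}}\le-\kappa|\hat m_{j,j+1}|+\sum_{l\ne j+1}\kappa^{l-j}|\hat m_{jl}|+\sum_k|\hat m_{ki}|+1 .$$
Replacing $\hat M$ by $\hat H$ changes the right side by at most $2\Phi(Y)\le2$. So by (4) the right side is at most
$$-\kappa/2+(K+2)+(2K+2)+1+2=7-K<0.$$
This contradicts minimality. ∎

**Remark 2.** Perturbing a nilpotent tridiagonal matrix to obtain arbitrary *real* characteristic polynomials is the idea behind the work on spectrally arbitrary patterns in [8, 10]. Lemma 2 is an integral, quantitative statement of that kind. It tolerates a dense upper triangle, which allows us to use it repeatedly.

### 4.2 Seeds and Folds

For $1\le s<r$, let the *seed* $S_s$ be the $s\times s$ tridiagonal unit Hessenberg matrix with entries
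$$(s+1-2i)\,b\ \text{ at }(i,i),\qquad -i(s-i)\,b^2\ \text{ at }(i,i+1).$$
The matrix $\hat S_s$ represents the nilpotent element $\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$ of $\mathfrak{sl}_2$ in the irreducible representation of dimension $s$. Hence $\chi^*_{S_s}=1$.

Let $A$ be unit Hessenberg of dimension $m\ge1$, and let $A^\flat$ be its reflection in the antidiagonal. For $q\in\{2,6\}$, form
$$A\vee(0)\vee A^\flat\vee(0)\vee A\vee\cdots\vee(0)\vee A^\flat,$$
with $q$ large blocks and $q-1$ single zeros. If the $l$th single zero is at $(j,j)$, put $c_lb^2$ at $(j-1,j)$ and $-c_lb^2$ at $(j,j+1)$. Here
$$c_1=1\quad(q=2),\qquad (c_1,\dots,c_5)=(2,1,-1,-1,2)\quad(q=6).$$
We call the result the *$q$-fold* of $A$. Its dimension is $q(m+1)-1$.

For tridiagonal sign matrices, the $2$-fold is due to Corless [6, Theorem 4.2]; see also Blattner [2, Lemma 2.3] and the related nilpotent matrices in [5]. We add the $6$-fold in order to reach more dimensions.

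**Lemma 3.** *If $H$ is the $q$-fold of $A$, then $\chi_H^*=(\chi_A^*)^q$.*

*Proof.* Let $W=(zI-A)^{-1}$. Reflection exchanges $W_{11}$ with $W_{mm}$ and fixes $W_{1m}$ and $W_{m1}$.

Take the Schur complement of the large blocks in $zI-H$. It is tridiagonal of dimension $q-1$. At each single zero the contributions of the two neighbouring blocks cancel, so its diagonal entries are $z$. The product of its entries $(l,l+1)$ and $(l+1,l)$ is $-\gamma_lg$, where $\gamma_l=c_lc_{l+1}$ and $g=b^4W_{1m}W_{m1}$.

For $q=2$ its determinant is $z$. For $q=6$ we have $\gamma=(2,-1,1,-2)$, and the determinant is
$$z^5+(\gamma_1+\gamma_2+\gamma_3+\gamma_4)gz^3+(\gamma_1\gamma_3+\gamma_1\gamma_4+\gamma_2\gamma_4)g^2z=z^5.$$
Thus $\chi_H=z^{q-1}\chi_A^q$. ∎

### 4.3 The Construction

**Lemma 4.** *There is a number $b_0$, depending only on $r$, with the following property. Let $b\ge b_0$ be an integer, and let $\mu=\mu_02^i6^j$ with integers $2\le\mu_0\le r$ and $i,j\ge0$. Let $\nu$ be an integer with*
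$$2L\le\nu\le\mu/2,\qquad\text{where}\quad L=\left\lfloor\frac{\mu\log(1/\theta)}{\log b}\right\rfloor .$$
*Then every monic integer polynomial $p$ of degree $n=\mu-1+\nu$ whose roots have modulus at most*
$$\rho=\tfrac12\,\theta^{2r}b^{1-\nu/\mu}$$
*has a unit Hessenberg companion of size at most $2Kb$.*

*Proof.* Write $p^*(x)=x^np(1/x)$ and $N=\mu/\mu_0$.

**Step 1: the congruence block.** We construct a unit Hessenberg matrix $Q$ of dimension $\nu$, with entries in $[0,\lceil\log b\rceil]$, such that
$$F=p^*/\chi_Q^*\in1+x\mathbb Z[[x]]$$
has an $N$th root $F^{1/N}$ with integer coefficients through degree $L$.

Begin with all entries on and above the diagonal equal to zero, and treat the orders $k=1,\dots,L$ in turn. Suppose $F^{1/N}$ is integral below degree $k$. Since $F$ is integral, the coefficient of $x^k$ in $F^{1/N}$ lies in $\frac1N\mathbb Z$.

Give the entries of order $k$ values with sum $\sigma$. By (1), this adds $\sigma/N$ to that coefficient and leaves the lower coefficients unchanged. There are $\nu-k+1\ge L+1>\mu/\log b$ such entries, so $\sigma$ can be any integer in $[0,N)$. One of these choices makes the coefficient integral.

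We have $\rho\ge\frac12\theta^{2r}\sqrt b$. So, for $b_0$ large, $Q$ is tame and, by Lemma 1, its eigenvalues have modulus at most $\rho$.

**Step 2: the targets.** Choose $\mu_0<\mu_1<\dots<\mu_T=\mu$ with consecutive ratios in $\{2,6\}$, and put $F_t=F^{\mu_t/\mu}$. Each $F_t$ is a positive integer power of $F_0=F^{1/N}$, so it is integral through degree $L$.

The coefficient of $x^k$ in $\log F$ has modulus at most $(n+\nu)\rho^k/k\le2\mu\rho^k/k$. Hence $F_t$ is majorized coefficientwise by $(1-\rho x)^{-2\mu_t}$. Evaluate this majorant at $x=1/(2\rho)$, and set
$$\delta=2\rho/b=\theta^{2r}b^{-\nu/\mu}.$$
We obtain
$$\|\text{terms of $F_t$ of degree}\ge k\|\le4^{\mu_t}\delta^k\qquad(k\ge0).\tag{5}$$

Let $G_t$ be obtained from $F_t$ by discarding the terms of degree at least $\mu_t$ and rounding the other coefficients to nearest integers. Rounding affects only degrees above $L$, and $b^{-L-1}\le\theta^\mu$. Therefore
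$$\|G_t-F_t\|\le(4\delta)^{\mu_t}+b^{-L-1}\le2\theta^{\mu_t}.\tag{6}$$
For $t=T$ no rounding is needed, since $F_T=F$.

**Step 3: correcting and folding.** We construct tame matrices $A_t$ and $D_t$ of dimension $\mu_t-1$, with all superdiagonal entries of modulus at least $b^2/2$, such that
$$\|\chi^*_{A_t}-F_t\|\le18\,(5\theta^{1/6})^{\mu_t}.\tag{7}$$
Start with the seed $A_0=S_{\mu_0-1}$. It satisfies (7), by (5) with $k=1$.

Given $A_t$, the bounds (6) and (7) and the choice $\theta=\kappa^{-48}$ yield
$$\kappa^{2\mu_t}\|G_t-\chi^*_{A_t}\|\le20\,(5\kappa^{-6})^{\mu_t}\le\theta^{\mu_t/12}.$$
Lemma 2, with its parameter $\nu$ equal to zero, gives a correction $Y_t$ with $\chi^*_{A_t+Y_t}=G_t$. Its entries have modulus at most $2Kb^2$, and the moduli of the entries of $\hat Y_t$ sum to at most $\theta^{\mu_t/12}$.

If $t=T$, put $D_T=A_T+Y_T$. If $t<T$, first delete from $Y_t$ all entries whose order $k$ satisfies
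$$b^{k-2}>\theta^{-2\mu_t},$$
and add the remaining entries to $A_t$ to obtain $D_t$. Then let $A_{t+1}$ be the $(\mu_{t+1}/\mu_t)$-fold of $D_t$.

*The error remains small.* Let $t<T$, and delete the entries one at a time. Each corresponds to an entry of $\hat Y_t$ of modulus less than $2K\theta^{2\mu_t}$. Throughout the process, the scaled matrix has absolute column sums at most $2K+3$. A principal submatrix of dimension $m$ therefore has $\|\chi^*\|\le(2K+4)^m\le\kappa^m$. By (2),
$$\|\chi^*_{D_t}-G_t\|\le\mu_t^2\cdot2K\theta^{2\mu_t}\cdot\kappa^{\mu_t}\le\theta^{\mu_t}.$$
So $\|\chi^*_{D_t}-F_t\|\le3\theta^{\mu_t}$, and both series have norm at most $5^{\mu_t}$. Raising them to the power $q=\mu_{t+1}/\mu_t\le6$ and using Lemma 3 gives (7) for $t+1$.

*The entries remain bounded.* Folding copies entries without changing their orders. Thus each entry of order $k$ in $D_t$, or in $A_{t+1}$, is an initial value plus at most one retained entry of order $k$ from each of $Y_0,\dots,Y_t$. The initial value comes from the seed or is introduced by a fold.

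For $k\le2$, the scaled initial values have modulus at most $r$ on the diagonal, and between $1$ and $r^2/4$ on the superdiagonal. The scaled corrections total at most $\sum_t\theta^{\mu_t/12}\le\frac12$. This gives the required upper and lower bounds.

For $k\ge3$, the initial value is zero. A nonzero entry of order $k$ in $Y_t$ forces $b^{-k}\le\theta^{\mu_t/12}$. If $t<T$ and the entry is retained, then also $b^{k-2}\le\theta^{-2\mu_t}$. Together these say
$$\frac{k-2}{2}\le\mu_t\,\frac{\log(1/\theta)}{\log b}\le12k.$$
The ratio of the two bounds is at most $72$, and $\mu_t$ at least doubles at each step. So at most seven values of $t<T$ contribute to order $k$. Including $t=T$, the entry has modulus at most $8\cdot2Kb^2\le K^2b^2$. This completes the induction.

**Step 4: the last correction.** The matrix $H=Q\vee D_T$ is tame of dimension $n$, and $|h_{j,j+1}|\ge b^2/2$ for $\nu<j<n$. We have $\chi_H^*=\chi_Q^*G_T$ and $\|\chi_Q^*\|\le(1+\rho/b)^\nu\le2^\nu$. By (5),
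$$\|p^*-\chi_H^*\|=\|\chi_Q^*\,(F-G_T)\|\le2^\nu(4\delta)^\mu\le(8\theta)^\mu b^{-\nu}.$$
Since $2n\le3\mu$ and $8\kappa^3\theta\le1$, Lemma 2 applies with $G=p^*$. It gives a companion of $p$ whose diagonal entries have modulus at most $(K+1)b$ and whose other entries have modulus at most $(K^2+2K)b^2$. ∎

### 4.4 Reaching Every Dimension

*Proof of Theorem 1.* (a) Choose $r\ge12$ with $1-4/(r-4)\ge1/(1+\varepsilon)$, and put
$$b=\max\bigl\{\lceil b_0\rceil,\ \lceil(2\theta^{-2r}R)^{1+\varepsilon}\rceil\bigr\}.$$
Then $\log(1/\theta)/\log b<1/(2r)$.

If $n<r$, take $\mu=\mu_0=n+1$ and $\nu=0$. Here $L=0$.

If $n\ge r$, choose $T\ge1$ with $r/2<(n+1)/2^T\le r$, and put
$$\mu_0=\lfloor(n+1)/2^T\rfloor-1,\qquad \mu=2^T\mu_0,\qquad \nu=n+1-\mu.$$
Then $2^T\le\nu<2^{T+1}$, so
$$\frac{2L}{\mu}\le\frac1r\le\frac\nu\mu\le\frac4{r-4}\le\frac12 .$$
In both cases $\rho\ge\frac12\theta^{2r}b^{1/(1+\varepsilon)}\ge R$, and Lemma 4 applies.

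(b) Take $r=6$, $\mu_0=2$ and $b=\max\{\lceil b_0\rceil,\lceil2\theta^{-15}R\rceil\}$. Put $\ell=\log(1/\theta)/\log b$, so that $0<\ell\le1/15$.

Since $\log6/\log2$ is irrational, the ratio of consecutive numbers of the form $2\cdot2^i6^j$ tends to $1$. For all $n\ge n_0(R)$, one of these numbers $\mu$ therefore satisfies
$$1+2\ell\le(n+1)/\mu\le1+3\ell.$$
With $\nu=n+1-\mu$ we have $2L\le\nu\le\mu/2$, and
$$\rho\ge\tfrac12\theta^{12}b^{1-3\ell}=\tfrac12\theta^{15}b\ge R.$$
Lemma 4 applies again. ∎

Lemma 1 and Theorem 1(a) give the converse we wanted.

**Corollary 1.** *A set of monic integer polynomials has unit Hessenberg companions of bounded height if and only if the set of all their roots is bounded.*

The concluding section of [7] asks how many characteristic polynomials a Bohemian family has. For the families of bounded size we can now answer this up to a constant factor in the base.

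**Corollary 2.** *There are absolute constants $c,c',B_0>0$ such that, for $B\ge B_0$ and $n$ large in terms of $B$, the number of characteristic polynomials of $n\times n$ unit Hessenberg matrices of size at most $B$ lies between $(cB)^{n(n+1)/2}$ and $(c'B)^{n(n+1)/2}$.*

*Proof.* Put $a=\lfloor B/(2C)\rfloor$. A polynomial $z^n+\sum c_kz^{n-k}$ with $|c_k|\le a^k$ has its roots in $|z|\le2a$, so it occurs by Theorem 1(b). This gives the lower bound. Conversely, all eigenvalues have modulus at most $4B$, so $c_k$ takes at most $3\cdot2^n(4B)^k$ values. ∎

## 5. On Eigenvalues

Fix finite sets of integers $P_0\ni0$ and $P_1\supseteq\{-1,0,1\}$. Let $\mathcal H$ consist of the unit Hessenberg matrices, of all dimensions, with diagonal entries in $P_0$ and entries above the diagonal in $P_1$. This family is closed under joins. Define the open set
$$\Omega=\{z\in\mathbb C:\ |\chi_A(z)|<1\text{ for some }A\in\mathcal H\}.$$

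**Theorem 2.** *An algebraic integer is an eigenvalue of a matrix in $\mathcal H$ if and only if all its conjugates lie in $\Omega$. Moreover, $\Omega$ and the set of all eigenvalues of $\mathcal H$ have the same closure.*

Thus $\overline\Omega$ is the limit of the eigenvalue pictures of the family. Necessity in the first statement is immediate. The difficulty in sufficiency is that different conjugates may be served by different matrices, and only approximately.

### 5.1 A Number System in the Corner

**Lemma 5.** *For every finite set $Z\subset\mathbb C$ there are matrices $U\in\mathcal H$ of arbitrarily large dimension with $|\chi_U|>1$ on $Z$.*

*Proof.* Start with $(0)$, and append columns with zero diagonal entry and signs above it. By (3),
$$f_{k+1}=zf_k-\sum_{i<k}\epsilon_if_i .$$
At any given point, the mean of $|f_{k+1}|^2$ over all signs is at least $|f_0|^2=1$. Serving the points of $Z$ in turn, we can arrange that at each of them at least $N$ of $f_0,\dots,f_{k-1}$ have modulus at least $1$.

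Choose the next signs at random. By Erdős's form of the Littlewood–Offord inequality [9], the probability that $|f_{k+1}|\le1$ at a given point is $O(N^{-1/2})$. Take $N$ large. ∎

Fix an algebraic integer $\alpha$ of degree $d$, and put $\mathcal O=\mathbb Z[\alpha]$. Let $v$ run over the archimedean places of $\mathbb Q(\alpha)$, with local degrees $n_v\in\{1,2\}$, and let $|\cdot|_v$ be the usual modulus in the corresponding embedding. We regard $\mathcal O$ as a lattice in the product of the completions, with the norm $\max_v|\cdot|_v$.

By Lemma 5, fix $U\in\mathcal H$ of dimension at least $d$ such that $\xi=\chi_U(\alpha)$ has $|\xi|_v>1$ for all $v$. Write $U_N$ for the join of $N$ copies of $U$.

**Lemma 6.** *There are an integer $k_0\ge1$ and a number $\epsilon>0$ with the following property. Let $N>k_0$. Suppose that $H\in\mathcal H$ has disjoint leading and trailing principal blocks equal to $U_N$, and is zero in the corner where the rows of the first meet the columns of the second. If*
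$$y\in\xi^{k_0}\mathcal O\quad\text{and}\quad |y|_v\le\epsilon|\xi|_v^{2N}\ \text{ for all }v,$$
*then this corner can be filled with $0,\pm1$ so as to add $y$ to $\chi_H(\alpha)$.*

*Proof.* Let $c\ge1$ be at least the covering radius of $\mathcal O$. Suppose that $w\in\mathcal O$ has $|w|_v\le|\xi|_v^m$ for all $v$, with $m\ge1$. Choose $w_k\in\mathcal O$ within distance $c$ of $w/\xi^k$, taking $w_0=w$ and $w_m=0$. Then
$$w=\sum_{k<m}\xi^k(w_k-\xi w_{k+1}).$$
The digits $w_k-\xi w_{k+1}$ lie in a fixed bounded, hence finite, subset of $\mathcal O$.

The leading minors $f_0,\dots,f_{d-1}$ of $U$, evaluated at $\alpha$, form a basis of $\mathcal O$. Let $k_0\ge1$ be an integer bounding the coordinates of all digits in this basis, and put $\epsilon=\min_v|\xi|_v^{-k_0}$. Expanding $w=y/\xi^{k_0}$ with $m=2N-2k_0$ gives
$$y=\sum_{k=k_0}^{2N-k_0-1}\ \sum_{i<d}a_{ki}\,\xi^kf_i(\alpha),\qquad a_{ki}\in\mathbb Z,\quad|a_{ki}|\le k_0 .$$

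For $0\le s,t<N$, consider the corner position in row $i+1$ of the $(s+1)$st leading copy of $U$, and in the last column of the trailing copy that is followed by $t$ further copies. The intervals of all corner positions intersect one another. By (2), their effects add, and a unit in this position contributes $-\xi^{s+t}f_i(\alpha)$.

There are $\min(k+1,\,2N-1-k)\ge k_0$ pairs $(s,t)$ with $s+t=k$. So each $a_{ki}$ can be realized with entries $0,\pm1$. ∎

### 5.2 From Approximate to Exact Eigenvalues

*Proof of Theorem 2.* Suppose that all conjugates of $\alpha$ lie in $\Omega$. By joining copies, choose for each $v$ a matrix $A_v\in\mathcal H$ such that $a_v=\chi_{A_v}(\alpha)$ has $|a_v|_v\le\epsilon/2$. Put
$$\mathfrak a=\xi^{k_0}\mathcal O,\qquad \mathcal N=\prod_v|\xi|_v^{n_v}>1.$$

There is a constant $V$ such that every box $\{y:|y-c_v|_v\le\rho_v\text{ for all }v\}$ with $\prod_v\rho_v^{n_v}\ge V$ meets $\mathfrak a$. Indeed, by Dirichlet's unit theorem for $\mathcal O$, multiplication by a unit makes the radii comparable up to a fixed factor. They then exceed the covering radius of $\mathfrak a$.

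Let $T$ be large, and put $N_v=\lceil Tn_v\log|\xi|_v\rceil$. All constants below are independent of $T$. For a suitable constant $C_1$, the statement about boxes provides $y_v\in\mathfrak a$ with
$$|y_v+\xi^{2N_v}a_v|_v\le C_1|\xi|_v^{2N_v}\mathcal N^{-2N_v/n_v},\qquad |y_v|_w\le\epsilon|\xi|_w^{2N_v}\quad(w\ne v).$$
For large $T$ the first inequality also implies $|y_v|_v\le\epsilon|\xi|_v^{2N_v}$. Applying Lemma 6 to $U_{N_v}\vee A_v\vee U_{N_v}$, we obtain $H_v\in\mathcal H$ with
$$s_v:=\chi_{H_v}(\alpha)=\xi^{2N_v}a_v+y_v\in\mathfrak a .$$

Let $s=\prod_vs_v$. At any place $w$, the preceding bounds give
$$\log|s|_w\le2\Bigl(\sum_vN_v\Bigr)\log|\xi|_w-\frac{2N_w}{n_w}\log\mathcal N+O(1).$$
Now $\sum_vN_v=T\log\mathcal N+O(1)$ and $N_w/n_w=T\log|\xi|_w+O(1)$. The main terms cancel, so $s$ is bounded at every place, independently of $T$.

Let $H$ be the join of two copies of each $H_v$, so that $\chi_H(\alpha)=s^2\in\mathfrak a$. It begins and ends with $U_N$, where $N=\min_vN_v$, and the corresponding corner is zero. For large $T$, Lemma 6 applies with $y=-s^2$. The resulting matrix lies in $\mathcal H$ and has the eigenvalue $\alpha$.

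It remains to compare the closures. Every eigenvalue lies in $\Omega$. Conversely, let $f=\chi_A$ satisfy $|f(\lambda)|<1$, and suppose that some disc about $\lambda$ contains no eigenvalue. By Lemma 5, choose a characteristic polynomial $u$ of the family with $|u(\lambda)|>1$.

For $a,c\ge1$, both $u^af^c$ and $u^af^c-1$ are characteristic polynomials of the family: take a join, and then put $1$ in its top right corner. So the functions $u^af^c$ omit $0$ and $1$ on the disc. By Montel's theorem they form a normal family.

Let $a,c\to\infty$ with $a\log|u(\lambda)|+c\log|f(\lambda)|$ bounded. Along a subsequence, $a\log|u|+c\log|f|$ is then bounded near $\lambda$. Dividing by $c$ gives $\tau\log|u|+\log|f|=0$ near $\lambda$, for some $\tau>0$. Hence $\tau u'/u+f'/f$ vanishes identically, which is false near infinity. ∎

### 5.3 Totally Real Eigenvalues

For the population $\{-h,\dots,h\}$ the real part of $\Omega$ can be found exactly. It shows that, for totally real numbers, the bound $1+2\sqrt h$ of [7] is the only obstruction.

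**Corollary 3.** *Let $h\ge1$ be an integer and let $\alpha$ be a totally real algebraic integer.*

*(a) $\alpha$ is an eigenvalue of a zero diagonal unit Hessenberg matrix of height at most $h$ if and only if all its conjugates have modulus less than $1+2\sqrt h$.*

*(b) $\alpha$ is an eigenvalue of a unit Hessenberg matrix of height at most $h$ if and only if all its conjugates have modulus less than $(1+\sqrt h)^2$.*

*Proof.* Necessity follows from Lemma 1. For (a), by Theorem 2 it suffices to show that every real $x$ with $|x|<1+2\sqrt h$ lies in $\Omega$. Conjugating $-H$ by $\operatorname{diag}((-1)^i)$ shows that $\Omega=-\Omega$. Also $0\in\Omega$, so assume $x>0$.

Take all entries above the diagonal equal to $h$. Let $f_k$ now denote the leading minors evaluated at $x$, and put $\Sigma_k=f_0+\dots+f_{k-1}$. Then $f_{k+1}=xf_k-h\Sigma_k$, so
$$f_{k+1}=(x+1)f_k-(x+h)f_{k-1}\qquad(k\ge1).$$
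The discriminant $(x-1)^2-4h$ is negative, so the sequence cannot stay positive. Let $k$ be least with $f_{k+1}\le0$. Then $0<xf_k\le h\Sigma_k$.

For $i<k$ we have $f_{i+1}\le xf_i\le(1+2h)f_i$. By induction, $f_i\le1+2h\Sigma_i$ for $i\le k$. A second induction then shows that the sums $\sum_{i<k}e_if_i$, with integers $|e_i|\le h$, come within $\frac12$ of every point of $[-h\Sigma_k-\frac12,\,h\Sigma_k+\frac12]$.

We can therefore choose column $k+1$ anew so that the resulting matrix has $|\chi(x)|\le\frac12$. Hence $x\in\Omega$.

For (b), a real $x$ with $|x|<h+1+2\sqrt h$ is at distance less than $1+2\sqrt h$ from an integer $a$ with $|a|\le h$. Apply the preceding argument to $x-a$, add $aI$ to the matrix, and use Theorem 2. ∎

## 6. Concluding remarks

Theorem 1 settles the worst case of the minimal height problem for unit Hessenberg companions. It does so within a constant factor for large degree, and within a factor $O_\varepsilon(R^\varepsilon)$ for every degree. Our constants are very large, and we make no claim about the running time of the construction.

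The restriction $n\ge n_0(R)$ in part (b) comes from the dimensions that folding can reach. We have not removed it.

The theorem also does not give the minimal height of each individual polynomial. Lemma 1 gives a lower bound of order
$$\max_\lambda\bigl(1+|\Re\lambda|+|\Im\lambda|^2\bigr),$$
where $\lambda$ runs over the roots. Part (b) matches this when some root has imaginary part comparable to $R$. Is the lower bound always attained up to a constant factor? In particular, does height $O(R)$ suffice for totally real polynomials?

For companions with no structural constraint, our upper bounds still apply. The trace of $(z-R)^n$ shows that height $R$ can be necessary, and we do not know where the truth lies between $R$ and $R^2$.

Finally, Theorem 2 uses the entries $0$ and $\pm1$. For populations of roots of unity, which produce several of the pictures in [7], congruence conditions appear as well. It would be interesting to know whether those conditions and the archimedean one are together sufficient.
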